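# Kernel classification with missing data: short kernel sums and the cost of data splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Classical guarantees for choosing a kernel classifier by data splitting depend on the complexity of sums with one term per training observation. We show that only sums of $O(\log n)$ terms matter, provided that certain near ties are counted as errors. Consider any family of kernels computed from finitely many parameters by boundedly many arithmetic operations, comparisons and exponentials. With $\ell\le n/4$ testing observations, the expected error of the selected rule is within $O(\ell^{-1/2}\log^2 n)$ of that of the best kernel trained on the same data. Nothing is assumed about the distribution or the missingness mechanism. Counting $\ell$ training observations twice extends the comparison to the best kernel trained on all $n$ observations. Up to logarithmic factors, the regret is then at most $n^{-1/3}$ at $\ell=n^{2/3}$, no other $\ell$ does better in the worst case, and nested splits achieve $n^{-2/5}$. For general families, the treatment of near ties, the double counting and the logarithmic number of terms are all needed.

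**Keywords** Classification · Kernel · Missing covariate · Data splitting · Oracle inequality · Littlewood–Offord problem

## 1 Introduction

Suppose that a label $Y\in\{0,1\}$ is to be predicted from a vector $\mathbf Z\in\mathbb R^d$, any coordinates of which may be missing. Let $\delta_j$ indicate that $Z_j$ is observed. What is available is
$$U=(\delta_1Z_1,\dots,\delta_dZ_d,\delta_1,\dots,\delta_d).$$
A classifier $\phi$ has error $L(\phi)=P\{\phi(U)\ne Y\}$, taken conditionally on the data when $\phi$ depends on them. Under any missingness mechanism, the smallest error $L^*$ is attained by $\phi_B(u)=I\{\eta(u)>1/2\}$, where $\eta(u)=E(Y\mid U=u)$; see Mojirsheibani and Montazeri (2007).

Given iid data $(U_1,Y_1),\dots,(U_n,Y_n)$ and a kernel $K$, the kernel rule is
$$\phi_{n,K}(u)=I\Big\{\sum_{i=1}^n(2Y_i-1)K(u,U_i)>0\Big\}.$$
The kernel must be chosen from a family $\mathcal K$, indexed for instance by bandwidths. One would like a classifier $\hat\phi$ whose *regret*
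$$R_n(\hat\phi)=EL(\hat\phi)-\inf_{K\in\mathcal K}EL(\phi_{n,K})$$
is small for every distribution.

Demirdjian and Mojirsheibani (2019), building on Devroye et al. (1996, Chap. 25), train the rules on $m$ observations and choose the bandwidths on the remaining $\ell$. Their work leaves two questions open.

The first is which kernels can be tuned in this way. Their bounds involve the shatter coefficient of kernel sums with $m$ terms. They control it for exponential and polynomial kernels with one bandwidth per missingness pattern. For other transcendental kernels, including the Gaussian kernel with a bandwidth matrix, the standard tool is Khovanskii's theorem as used by Karpinski and Macintyre (1997). It gives a VC dimension bound of order $m^2$, which is useless unless $\ell\gg m^2$. The same tool underlies recent bounds for softmax attention (Dooley et al. 2026). Conn and Li (2019) treat bandwidth matrices under squared loss, where the criterion is continuous in the parameters.

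The second question, which Demirdjian and Mojirsheibani raise explicitly, is how to choose the splitting ratio. This requires knowing what the $\ell$ withheld observations would have contributed to the rule. Analyses of the ratio generally rely on information about the learning curve; see Kearns (1997) and Arlot and Celisse (2010).

We give distribution-free answers to both questions. Sect. 2.1 defines the complexity of short kernel sums. Sect. 2.2 shows that sums of $O(\log n)$ terms govern the selection problem. Sect. 2.3 determines the worst-case optimal splitting ratio up to logarithmic factors, and Sect. 2.4 improves on it by using nested splits. Sect. 3 contains lower bounds. Proofs are in the Appendix.

The main tool is a maximal dissociated set, familiar from inverse Littlewood–Offord theory (Tao and Vu 2009). We use it to show that the sign of a long random sum is, with high probability, determined by the signs of short sums. Other borrowed ideas are credited where they occur.

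## 2 Main results

### 2.1 Kernel families and their complexity

A kernel is any measurable real function $K(u,u')$. It need not be symmetric, bounded or nonnegative. For $k\ge1$, consider the functions
$$(u,u_1,\dots,u_k,c_1,\dots,c_k)\mapsto I\Big\{\sum_{i=1}^kc_iK(u,u_i)>0\Big\},\qquad K\in\mathcal K,$$
where the $c_i$ are integers. Let $V_k$ be the VC dimension of this class, or 1 if that dimension is zero.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. We make the customary assumption that suprema and minimizers over $\mathcal K$ are measurable.

### 2.2 Data splitting

Fix integers $1\le\ell\le n/4$ and $1\le s\le n/8$, and put $m=n-\ell$. The first $m$ observations form the training sequence $D_m$, and the others form the testing sequence. The vector of votes at $u$ is
$$w_K(u)=\big((2Y_i-1)K(u,U_i)\big)_{i\le m}.$$
The candidate rules are $\phi_K(u)=I\{a\cdot w_K(u)>0\}$, where $a$ is one of two weight vectors:

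- the *plain* weights, $a_i=1$ for all $i$;
- the *padded* weights, $a_i=2$ for $i\le\ell$ and $a_i=1$ otherwise.

We attach a tolerance $t(w)$ to each $w\in\mathbb R^m$. Start with $B_0=\{0\}$. At step $r=1,\dots,s$, choose two distinct, previously unused indices $i_r,j_r$ so that $d_r=w_{i_r}-w_{j_r}$ is as far as possible from $B_{r-1}$. Break ties lexicographically. Call this distance $t_r$, and put $B_r=B_{r-1}+\{-d_r,0,d_r\}$. Finally, set $t(w)=t_s$.

Say that $K$ is *undecided* at $u$ if
$$|a\cdot w_K(u)|<t(w_K(u))/2.$$
The tolerance is very small: Lemma 1 implies that $t(w)\le 2s\|w\|_\infty/(2^s-1)$.

Let $\hat K$ minimize the number of testing observations at which $\phi_K$ is wrong or $K$ is undecided. The selected classifier is $\hat\phi=\phi_{\hat K}$. The tolerance is used only for selection, not for prediction. Put
$$\Lambda=6(2s+1)V_{2s+1}\log n.\tag{1}$$

**Theorem 1** *For either choice of weights, every family $\mathcal K$ and every distribution of $(U,Y)$, the following hold.*

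*(i)*
$$EL(\hat\phi)\le\inf_{K\in\mathcal K}EL(\phi_K)+4\sqrt{\Lambda/\ell}+e^{-s/32}.$$

*(ii) For every $K\in\mathcal K$ and $0<\epsilon\le1$,*
$$P\{L(\hat\phi)-L(\phi_K)>\epsilon\}\le2e^{\Lambda-\ell\epsilon^2/48}+4\epsilon^{-1}e^{-s/32}.$$

*(iii) Suppose that $P\{\phi(U)\ne\phi_B(U)\}\le c_0(L(\phi)-L^*)^\beta$ for all $\phi$, where $0<\beta\le1$. Then, for $0<\gamma\le1$,*
$$EL(\hat\phi)-L^*\le(1+\gamma)\inf_{K\in\mathcal K}\big(EL(\phi_K)-L^*\big)+C_{c_0,\beta,\gamma}\Big\{(\Lambda/\ell)^{1/(2-\beta)}+e^{-s/32}\Big\}.$$

Thus $s$ of order $\log n$ suffices, and the complexity of sums with $m$ terms plays no role. The hypothesis in (iii) is the usual margin condition. The procedure does not need to know its constants.

**Some special kernels**

Call a family $\{K_\theta\}$, with $\theta$ in a subset of $\mathbb R^W$, *elementary of size $(W,\nu)$* if a program computes $K_\theta(u,u')$ in at most $\nu$ steps from $\theta$ and finitely many fixed functions of $(u,u')$. Each step is an arithmetic operation, a comparison or an exponential. The following families are elementary:

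- The kernels $\exp(-\|H(u-u')\|^2)$, with $H$ an arbitrary $2d\times2d$ matrix. These tune the metric, a constant imputation and the sharing of data between missingness patterns simultaneously.
- Gaussian, logistic, bump and window kernels with separate bandwidths for each coordinate and pattern.
- The attention kernels $\exp\langle g_\theta(u),g'_\theta(u')\rangle$, where $g_\theta,g'_\theta$ are ReLU or sigmoid networks of fixed architecture with unrestricted weights.

**Corollary 1** *Let $\mathcal K$ be elementary of size $(W,\nu)$, let $n\ge5000$, and take $s=\lceil64\log n\rceil$. Then $\Lambda\le C(W\nu)^2\log^4n$ and, for every distribution,*
$$EL(\hat\phi)\le\inf_{K\in\mathcal K}EL(\phi_K)+CW\nu\,\frac{\log^2n}{\sqrt\ell}.$$
*If in addition $\mathcal K$ contains $\exp(-\|u-u'\|^2/h^2)$ for all $h>0$, the weights are plain and $\ell/\log^4n\to\infty$, then $L(\hat\phi)\to L^*$ almost surely.*

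Averaging over splits can replace the tolerance. Let $\check K$ minimize the ordinary testing error averaged over all $n!$ orderings of the data. With plain weights, this is leave-$\ell$-out cross-validation. Let $\check\phi$ be the rule $\phi_{\check K}$ built from one further ordering, drawn uniformly at random.

**Theorem 2** *For either choice of weights, every $\mathcal K$, every distribution and every $1\le s\le(\ell-1)/4$,*
$$EL(\check\phi)\le\inf_{K\in\mathcal K}EL(\phi_K)+4\sqrt{\Lambda/\ell}+e^{-s\ell/(16n)}.$$

Here $s$ occurs only in the bound. For a fixed elementary family and $\ell=\lfloor n/4\rfloor$, the remainder is $O(n^{-1/2}\log^2n)$.

### 2.3 The splitting ratio

The preceding results compare rules trained on $m$ observations. With plain weights, such a rule can be worse than the full-sample rule by a constant even when $\ell=o(n)$; see Example 2. Padding removes this difficulty for every kernel.

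**Theorem 3** *With padded weights, for every kernel $K$ and every distribution,*
$$|EL(\phi_K)-EL(\phi_{n,K})|\le C\,\frac{\ell}{n}\log^2n.\tag{2}$$
*Consequently, for every family $\mathcal K$,*
$$R_n(\hat\phi)\le4\sqrt{\Lambda/\ell}+C\,\frac\ell n\log^2n+e^{-s/32}.\tag{3}$$

For a fixed elementary family, take $\ell=\lfloor n^{2/3}\rfloor$ and $s$ as in Corollary 1. The regret is then at most of order $n^{-1/3}\log^2n$, uniformly over distributions. By Example 1, neither the rate of this procedure nor the exponent $2/3$ can be improved in general, apart from logarithmic factors.

*Remark 1* No growth condition on $V_k$ is needed for convergence. If every $V_k$ is finite, take $\ell=\lfloor n^{2/3}\rfloor$ and let $s\to\infty$ slowly enough. The right side of (3) then tends to zero. This covers every family definable in an o-minimal expansion of the real field, since definable classes have finite VC dimension (van den Dries 1998, Chap. 5).

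### 2.4 Nested splitting

A short testing sequence estimates an error poorly, but it estimates the difference between two similar rules well. We exploit this by the telescoping device of multilevel Monte Carlo (Giles 2008).

Let $n\ge5000$ and $s=\lceil64\log n\rceil$. In this subsection, $\Lambda$ may be any upper bound for the quantity in (1). Put $\ell=\lceil\Lambda^{2/5}n^{3/5}\rceil$ and assume that $\ell\le n/4$. Let $J$ be the largest integer with $2^J\ell\le n/4$. For $0\le j\le J$, set
$$\ell_j=2^{J-j}\ell,\qquad\lambda_j=\Lambda^{1/2}n^{1/4}\ell_j^{-3/4}.$$

Let $\phi_K^{(j)}$ be the padded rule for the split with $\ell_j$ testing observations. Let $\psi^+_{j,K}(u,y)$ indicate that this rule is wrong or undecided. Let $\psi^-_{j,K}(u,y)$ indicate that it is wrong and not undecided. With $\psi^-_{-1,K}=0$, put $\bar f_{j,K}=\psi^+_{j,K}-\psi^-_{j-1,K}$ and
$$\Gamma(K)=\sum_{j=0}^J\frac1{\ell_j}\sum_{i>n-\ell_j}\big(\bar f_{j,K}+\lambda_j\bar f_{j,K}^{\,2}\big)(U_i,Y_i).$$
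Let $\tilde K$ minimize $\Gamma$, and put $\tilde\phi=\phi^{(J)}_{\tilde K}$.

**Theorem 4** *Under these conditions, for every distribution,*
$$R_n(\tilde\phi)\le C(\Lambda/n)^{2/5}\log^2n.$$
*For a fixed elementary family, the bound is $O(n^{-2/5}\log^{18/5}n)$.*

## 3 Examples

The examples use one fully observed covariate. The families in Examples 2 and 3 depend on $n$. They test the bounds above, which are nonasymptotic and uniform over families.

**Example 1 (Both costs of a single split occur.)** Let $\mathcal K$ consist of the kernels $I\{|u-u'|\le h\}$, $0<h\le2$, and let $s\ge3$. We claim that, for large $n$, every $\ell\le n/4$ and either choice of weights,
$$\sup_P R_n(\hat\phi)\ge c\max\{\ell^{-1/2},\ell/n\}\ge cn^{-1/3}.$$
The tolerance is zero here, by Lemma 1, because three integers in $[-2,2]$ cannot have eight distinct subset sums.

First let $U$ be uniform on $\{3,6,\dots,3n\}$ and let $Y=1$. Each rule errs exactly at the points absent from its training sample. The regret is therefore
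$$(1-1/n)^{n-\ell}-(1-1/n)^n\ge\ell/(4n).$$

Next put masses $0.1,0.3,0.6$ at $0,1,-2$, with $\eta$ equal to $1/2+\epsilon,1,0$ respectively, where $\epsilon=1/(4\sqrt\ell)$. Outside a training event of probability $Ce^{-cn}$, all rules are correct at $1$ and $-2$, while at the origin $h=1$ predicts 1 and $h=2$ predicts 0. The same holds for the full-sample rules.

The testing labels at the origin have a strict majority of zeros with probability at least $c$. Indeed, this probability is positive for each $\ell$ and has a positive limit by the central limit theorem. On that event, every minimizer has excess error $0.2\epsilon$. This proves the claim.

Taking instead $\epsilon=\pm c/\sqrt n$, the standard two-point argument shows that every classifier has worst-case regret at least $c/\sqrt n$.

**Example 2 (Padding is needed in Theorem 3.)** Let $\sqrt n\ll\ell\ll n$. Let $U$ be uniform on $\{1,\dots,n\}$ and independent of $Y$, with $P\{Y=1\}=1/3$. Let $\mathcal K$ contain a single kernel, equal to 1 on the diagonal and to $\rho=6/(m+n)$ elsewhere.

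The vote of the first $r$ observations at $U$ is
$$(1-\rho)N_r+\rho\sum_{i\le r}(2Y_i-1),\qquad N_r=\sum_{i\le r}(2Y_i-1)I\{U_i=U\}.$$
Its second term is $-1\pm\ell/(m+n)+O_P(n^{-1/2})$, with the plus sign for $r=m$ and the minus sign for $r=n$. Hence, with probability tending to one, the plain rule predicts $I\{N_m\ge1\}$ and the full-sample rule predicts $I\{N_n\ge2\}$.

Both $N_m$ and $N_n$ converge in law to the difference $N$ of independent Poisson variables with means $1/3$ and $2/3$. The regret of the plain rule thus tends to $P\{N=1\}/3>0$.

**Example 3 (The tolerance and the logarithm are needed.)** Take anchor points $0,1,\dots,r$ and a set $\mathcal X$ of $2n^3$ other points. Anchor 0 has label 0, and the other anchors have label 1. Let $\Theta$ be a set of pairs $\theta=(N,\sigma)$, with $N\in\{1,\dots,n\}^{r+1}$ and $\sigma:\mathcal X\to\{-1,1\}$. Given numbers $\alpha_\theta>1$, put $b_\theta=N_0^{-1}\sum_{i=1}^rN_i\alpha_\theta^i$. For $x\in\mathcal X$, define
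$$K_\theta(x,i)=\alpha_\theta^i\quad(1\le i\le r),\qquad K_\theta(x,0)=b_\theta-\epsilon\sigma(x).$$
Let $K_\theta$ vanish at all other pairs.

For small $\epsilon>0$, each rule restricted to $\mathcal X$ is either constant or equal to $I\{\sigma=1\}$. The latter occurs whenever the weighted training counts of the anchors equal $N$.

We show that the $\alpha_\theta$ and $\epsilon$ can be chosen so that
$$V_k\le Ck^3\qquad(k<r).\tag{4}$$
Every $k$-term sum has the form
$$\sum_{i\in I}c_i\alpha_\theta^i+c_0b_\theta-c_0\epsilon\sigma(x),\qquad I\subset\{1,\dots,r\},\quad|I|=k.$$
Since $k<r$, the coordinates of $((\alpha_\theta^i)_{i\in I},b_\theta)$ are linearly independent polynomials in $\alpha_\theta$. For generic $(\alpha_\theta)$, any $k+1$ of these vectors with the same $I$ are therefore linearly independent.

By compactness of the unit sphere of coefficients, a sufficiently small $\epsilon$ changes the sign of any one sum for at most $k$ values of $\theta$. At $\epsilon=0$, the sums are computed in $O(k)$ steps from the two parameters $\log\alpha_\theta$ and $b_\theta$. If $v$ sums are shattered, Lemma 7 and Sauer's lemma give $2^v\le vk+(v+1)^{Ck^2}$. This proves (4).

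(a) *Without the tolerance, a single split can have regret $1/4-o(1)$, although $V_k\le Ck^3$ for all $k$.*

Let $\ell\to\infty$ and $r=\lfloor\sqrt n\rfloor$. Include in $\Theta$ all $N$ and all $\sigma$ with at most $\ell$ positive values. Then $\log_2|\Theta|\le Cr^3$, so (4) extends to all $k$. Add one kernel equal to 1 on $\mathcal X\times\{1\}$ and to zero elsewhere. This increases $V_k$ by at most one.

Spread mass $1/2$ uniformly over the anchors and mass $1/2$ uniformly over $\mathcal X$, where $\eta=3/4$. With probability tending to one, all anchors occur in $D_m$, and the testing points in $\mathcal X$ are distinct and carry both labels. Some rule then fits those points exactly. All rules agree at the anchors, so every minimizer of the ordinary testing error also fits them exactly.

Such a rule is nonconstant on $\mathcal X$, and hence predicts 0 at all but $\ell$ of its points. The added kernel predicts 1 throughout $\mathcal X$ with probability tending to one. The difference in errors is $1/4-o(1)$.

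(b) *If (4) is known only for $k<r=\lfloor\frac14\log n\rfloor$, no classifier can guarantee regret below $cn^{-1/4}$.*

Divide $\mathcal X$ into pairs. Take $N=(1,\dots,1)$ and all $\sigma$ having opposite signs within each pair. Give each anchor mass $1/n$, and spread the remaining mass uniformly over $\mathcal X$, with $Y=I\{\sigma(U)=1\}$ there.

For uniformly random $\sigma$, every classifier has average error at least $1/2-O(r/n)$, since the pair containing a new point is almost always unseen. The full-sample rule with the true $\sigma$ always has conditional error at most $1/2$ on $\mathcal X$. That error is zero when every anchor occurs exactly once, which has probability $(1+o(1))e^{-r-1}\ge cn^{-1/4}$. The claim follows for some $\sigma$ and all large $n$.

*Remark 2* We have not optimized the constants, and we make no claim of computational efficiency. We do not know whether a single split needs the tolerance for a fixed elementary family. The best regret over all procedures also remains open. For elementary families, its worst-case order lies between $n^{-1/2}$ and $n^{-2/5}$, up to logarithmic factors.

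## Appendix: Proofs

We state the lemmas first, prove the theorems next, and prove the lemmas last.

For $x\in\mathbb R^N$ with $N\ge2s$, define
$$t^*(x)=\max\ \min_{\epsilon\in\{-1,0,1\}^s\setminus\{0\}}\Big|\sum_{r=1}^s\epsilon_r(x_{i_r}-x_{j_r})\Big|,$$
where the maximum is over all choices of $s$ disjoint pairs of indices. Call the $2s$ indices selected in the construction of $t(w)$ the *pivots* of $w$.

**Lemma 1** *If $w\in\mathbb R^m$ is a subvector of $x$, then $t(w)\le t^*(x)$. Moreover, there are $g,p_1,\dots,p_m\in\{-1,0,1\}^m$, supported on the pivots of $w$, such that*
$$g\cdot w=t(w),\qquad|w_i-p_i\cdot w|\le t(w)\quad(1\le i\le m).$$

Let $\mathcal C$ be the set of vectors in $\mathbb Z^m$ with at most $2s+1$ nonzero entries, each of absolute value at most $12n^2$. Write $w\sim w'$ if $v\cdot w$ and $v\cdot w'$ have the same sign in $\{-1,0,1\}$ for all $v\in\mathcal C$.

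**Lemma 2** *Let $a\in\mathbb Z^m$ satisfy $\|a\|_1\le n$. If $w\sim w'$ and $|a\cdot w|\ge t(w)/2$, then $a\cdot w$ and $a\cdot w'$ have the same sign.*

**Lemma 3** *Let $X\in\mathbb R^N$ be exchangeable. If $a\in\mathbb R^N$ has at least $N_0\ge4s$ zeros and at least $N_1\ge4s$ ones, then*
$$P\{|a\cdot X|<t^*(X)/2\}\le\exp\{-sN_0N_1/(4N^2)\}.$$

In particular, let $\xi=(\xi_1,\dots,\xi_{2n})$ be iid. Let $a$ be the plain weights, the padded weights or a vector of $n$ ones, extended by zeros. Taking $N_0=n$ and $N_1=n/2$ gives
$$P\{|a\cdot\xi|<t^*(\xi)/2\}\le e^{-s/32}.\tag{5}$$
By Lemma 1, a fixed $K$ is therefore undecided at a fixed $u$ with probability at most $e^{-s/32}$.

Let $\mu$ denote integration over a new observation $(U,Y)$, and let $\mu_\ell$ denote the average over the testing sequence. The next lemma uses offset symmetrization, as in Liang et al. (2015).

**Lemma 4** *Let $f_K,\bar f_K$ be $\{-1,0,1\}$-valued functions of $(u,y)$, determined by $K$ and $D_m$. Suppose that $f_{K'}(u,y)\le\bar f_K(u,y)$ whenever $w_K(u)\sim w_{K'}(u)$. For $0<\lambda\le1$, put*
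$$\Delta_1=\sup_K\{\mu(f_K-\lambda f_K^2)-\mu_\ell\bar f_K\},\qquad\Delta_2=\sup_K\{\mu f_K-\mu_\ell(\bar f_K+\lambda\bar f_K^{\,2})\}.$$
*Then $E\exp(\lambda\ell\Delta_i/3)\le e^\Lambda$, and hence $E\Delta_i\le3\Lambda/(\lambda\ell)$, for $i=1,2$.*

For arbitrary iid real random variables $\xi_i$, put
$$S_\ell=2\sum_{i\le\ell}\xi_i+\sum_{\ell<i\le n-\ell}\xi_i,$$
so that $S_0$ is the full sum.

**Lemma 5** *If $1\le\ell\le n/4$, then $|P\{S_\ell>0\}-P\{S_0>0\}|\le C(\ell/n)\log^2n$.*

The proof combines additive structure with triangular test functions, in the spirit of Arak (1981). Repeating observations to imitate a larger sample also occurs in Axelrod et al. (2020), who study the whole sample in total variation.

**Lemma 6** *If $1\le\ell\le n/8$, then $P\big\{I\{S_\ell>0\}\ne I\{S_{2\ell}>0\}\big\}\le6\sqrt{\ell/n}$.*

This is a variant of the noise stability bound of Peres (2004).

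**Lemma 7** (Karpinski and Macintyre 1997; Anthony and Bartlett 1999, Theorem 8.14) *A class of binary functions with $W$ real parameters, computed by a program using at most $q$ arithmetic operations, comparisons and exponentials, has VC dimension at most $CW^2q^2$.*

**Proof of Theorem 1**

Put $f_K(u,y)=I\{\phi_K(u)\ne y\}-I\{\phi_B(u)\ne y\}$. Define $\bar f_K$ in the same way, but set the first indicator to 1 when $K$ is undecided at $u$. If $K$ is decided and correct at $(u,y)$, Lemma 2 shows that every $K'$ with $w_{K'}(u)\sim w_K(u)$ is correct there. Thus Lemma 4 applies.

Since $\hat K$ minimizes $\mu_\ell\bar f_K$, every fixed $K$ satisfies
$$L(\hat\phi)-L^*\le\mu_\ell\bar f_K+\lambda\mu f_{\hat K}^2+\Delta_1.\tag{6}$$
Also, $f_K^2=I\{\phi_K\ne\phi_B\}$, and (5) gives $E\mu(\bar f_K-f_K)\le e^{-s/32}$. Taking expectations,
$$EL(\hat\phi)\le\inf_KEL(\phi_K)+\lambda P\{\hat\phi(U)\ne\phi_B(U)\}+\frac{3\Lambda}{\lambda\ell}+e^{-s/32}.\tag{7}$$
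Part (i) is trivial if $3\Lambda>\ell$. Otherwise take $\lambda=\sqrt{3\Lambda/\ell}$.

For (ii), take $\lambda=\epsilon/4$ in (6). This gives
$$L(\hat\phi)-L(\phi_K)\le\epsilon/4+\Delta_1+(\mu_\ell-\mu)\bar f_K+\mu(\bar f_K-f_K).$$
The three random terms exceed $\epsilon/4$ with probabilities at most $e^{\Lambda-\ell\epsilon^2/48}$, $e^{-\ell\epsilon^2/32}$ and $4\epsilon^{-1}e^{-s/32}$. These bounds follow from Lemma 4, Hoeffding's inequality and Markov's inequality, respectively.

For (iii), write $x=EL(\hat\phi)-L^*$, $x^*=\inf_KEL(\phi_K)-L^*$ and $\rho=\Lambda/\ell$. We may assume that $\rho\le1$. By Jensen's inequality, the probability in (7) is at most $c_0x^\beta$. Optimizing over $0<\lambda\le1$ yields
$$x\le x^*+2\sqrt{3c_0\rho x^\beta}+6\rho+e^{-s/32}.$$
Young's inequality bounds the square-root term by $\gamma x/(1+\gamma)+C_{c_0,\beta,\gamma}\rho^{1/(2-\beta)}$. Rearranging proves (iii). □

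**Proof of Corollary 1**

A $k$-term sum takes $O(k\nu)$ operations, so Lemma 7 gives $V_k\le C(W\nu k)^2$. The first two assertions follow from (1) and Theorem 1(i).

For the last assertion, let $K_m$ be the Gaussian kernel with bandwidth $m^{-1/(4d)}$. Kernel rules on $\mathbb R^{2d}$ with a regular kernel are strongly universally consistent when $h\to0$ and $mh^{2d}\to\infty$ (Devroye et al. 1996, Theorem 10.1). Hence $L(\phi_{K_m})\to L^*$ almost surely. The bound in Theorem 1(ii), applied with $K=K_m$, is summable in $n$. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 2**

Fix the data and $K$, and condition on the observation occupying a given testing position. Under a uniform ordering, the other $n-1$ votes at that observation are exchangeable. Their weights include $\ell-1$ zeros and at least $n/2$ ones. By Lemmas 1 and 3, the fraction of undecided testing observations, averaged over orderings, is at most
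$$e^{-s(\ell-1)/(8n)}\le e^{-s\ell/(16n)}.$$
This bound holds for every data set and every $K$, so it also holds for $\check K$.

With the notation of the proof of Theorem 1, every ordering and every $K$ satisfy
$$L(\phi_K)-L^*\le\mu_\ell f_K+\mu_\ell(\bar f_K-f_K)+\lambda+\Delta_1.$$
Average over orderings with $K=\check K$. The average of the first term on the right does not decrease when $\check K$ is replaced by a fixed $K$. The average of the second has just been bounded. Take expectations, apply Lemma 4 to each ordering, and choose $\lambda$ as in Theorem 1(i). □

**Proof of Theorem 3**

Condition on $(U,Y)$ and apply Lemma 5 to $\xi_i=(2Y_i-1)K(U,U_i)$. This gives (2). Combining it with Theorem 1(i) gives (3). □

**Proof of Theorem 4**

The assumption $\ell\le n/4$ implies $\Lambda\le n$, so $\lambda_j\le(\Lambda/n)^{1/5}\le1$. Put $\psi_{j,K}=I\{\phi_K^{(j)}(u)\ne y\}$, $\psi_{-1,K}=0$ and $f_{j,K}=\psi_{j,K}-\psi_{j-1,K}$.

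Both $f_{j,K}$ and $\bar f_{j,K}$ are determined by the first $n-\ell_j$ observations. If the level-$j$ vote vectors of $K$ and $K'$ at $u$ are equivalent, then so are their level-$(j-1)$ subvectors. Lemma 2 then gives
$$\psi_{j,K'}\le\psi^+_{j,K},\qquad\psi_{j-1,K'}\ge\psi^-_{j-1,K}.$$
Thus Lemma 4 applies at each level. Summing over levels gives $L(\phi_K^{(J)})\le\Gamma(K)+\sum_j\Delta_2^{(j)}$ for all $K$. Therefore
$$EL(\tilde\phi)\le\inf_KE\Gamma(K)+\sum_{j=0}^J\frac{3\Lambda}{\lambda_j\ell_j}.$$

Fix $K$. By (5), $\bar f_{j,K}$ and $f_{j,K}$ differ at a new observation with probability at most $2n^{-2}$. By Lemma 6, $E\mu f_{j,K}^2\le6\sqrt{\ell_j/n}$ for $j\ge1$. This also holds for $j=0$, because $\ell_0>n/8$. Hence
$$E\Gamma(K)\le EL(\phi_K^{(J)})+\sum_{j=0}^J\Big(6\lambda_j\sqrt{\ell_j/n}+4n^{-2}\Big).$$
Both $\Lambda/(\lambda_j\ell_j)$ and $\lambda_j\sqrt{\ell_j/n}$ equal $\Lambda^{1/2}(n\ell_j)^{-1/4}$. Their geometric sum is at most $C(\Lambda/n)^{2/5}$. Finally, (2) replaces $\phi_K^{(J)}$ by $\phi_{n,K}$ at a cost of at most $C(\Lambda/n)^{2/5}\log^2n$. □

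**Proof of Lemma 1**

The available pairs become fewer and the sets $B_r$ grow, so $t_1\ge\dots\ge t_s$. Consider $\sum_r\epsilon_rd_r$ with $\epsilon\in\{-1,0,1\}^s\setminus\{0\}$, and let $r$ be its last nonzero index. Since $B_{r-1}$ is symmetric, the sum has absolute value at least $t_r\ge t(w)$. This proves the first assertion.

The distance from $d_s$ to a nearest point of $B_{s-1}$ has the required form $g\cdot w$. If $i$ is a pivot, take $p_i$ to be the $i$th unit vector. Otherwise the pair $(i,i_s)$ was available at step $s$, so $w_i-w_{i_s}$ is within $t(w)$ of $B_{s-1}$. This supplies $p_i$. □

**Proof of Lemma 2**

Take $g$ and the $p_i$ from Lemma 1, applied to $w$. Let $\mathbf e_i$ be the $i$th unit vector. Put $v_i=\mathbf e_i-p_i$ for $1\le i\le m$, and put $v_0=\sum_ia_ip_i$. Then
$$a=v_0+\sum_{i=1}^ma_iv_i,\qquad|v_i\cdot w|\le t(w)\quad(i\ge1).$$
The vectors $g$, $v_i$ and $4nv_i-qg$ all belong to $\mathcal C$, for $0\le i\le m$ and integers $|q|\le4n(n+1)$.

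If $t(w)=0$, then $v_i\cdot w=v_i\cdot w'=0$ for $i\ge1$. The two long sums equal $v_0\cdot w$ and $v_0\cdot w'$, which have the same sign.

If $t(w)>0$, then $g\cdot w'>0$. Rescale the two vectors by positive factors so that $g\cdot w=g\cdot w'=1$. For each $i\ge0$, the numbers $v_i\cdot w$ and $v_i\cdot w'$ now compare in the same way with every multiple of $1/(4n)$ in $[-n-1,n+1]$. For $i\ge1$, both therefore lie in $[-1,1]$, and they differ by less than $1/(4n)$.

If $|v_0\cdot w|\ge n+1$, then $v_0\cdot w'$ has the same sign and satisfies the same inequality. The other terms contribute at most $n$ in absolute value, so the long sums have the same sign. Otherwise $|v_0\cdot w-v_0\cdot w'|<1/(4n)$ as well, and
$$|a\cdot w-a\cdot w'|<\frac{n+1}{4n}\le\frac12\le|a\cdot w|.$$
Again the signs agree. □

**Proof of Lemma 3**

Since $t^*$ is symmetric, it suffices to fix $X=x$ and permute the weights uniformly. Fix $s$ pairs attaining $t^*(x)$. Call a pair *active* if it receives one weight 0 and one weight 1, and let $A$ be the number of active pairs.

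Given the active pairs and all other weights, the orientations of the active pairs are independent and fair. The resulting $2^A$ sums are at least $t^*(x)$ apart. The required probability is therefore at most $E2^{-A}$.

Reveal the weights pair by pair. At each step, at least $N_0/2$ zeros and $N_1/2$ ones remain. The next pair is thus active with conditional probability at least $N_0N_1/(2N^2)$. It follows that $E2^{-A}\le(1-N_0N_1/(4N^2))^s$. □

**Proof of Lemma 4**

Condition on $D_m$. By Jensen's inequality, replacing $\mu$ by the empirical measure of an independent testing sequence of size $\ell$ can only increase the exponential moments. Pair the two sequences term by term, and swap the members of each pair independently with probability $1/2$. This preserves the joint law. Now condition on the $2\ell$ points, leaving only the swaps random.

Group together kernels whose vote vectors are equivalent at all these points. Put $k=2s+1$. Since $n\ge8$, we have $|\mathcal C|\le(25n^3)^k\le n^{5k}$. The set $\mathcal C$ is symmetric, so three-valued signs are determined by indicators of positivity. Sauer's lemma therefore bounds the number of groups by
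$$(2\ell|\mathcal C|+1)^{V_k}\le n^{6kV_k}=e^\Lambda.$$

For a given group, let $b$ be the pointwise maximum of its functions $f_K$. At the $2\ell$ points, $f_K\le b\le\bar f_K$ for every $K$ in the group. The maps $z\mapsto z\pm\lambda z^2$ are nondecreasing on $\{-1,0,1\}$. Replacing both $f_K$ and $\bar f_K$ by $b$ can therefore only increase the expressions inside the suprema.

If $b$ takes values $z,z'$ on a pair, that pair contributes to the exponential moment the factor
$$e^{-\lambda^2(z^2+z'^2)/6}\cosh(\lambda D/3),\qquad D=z'-z\mp\lambda(z'^2-z^2)/2.$$
Checking the possible values gives $D^2\le3(z^2+z'^2)$. Since $\cosh x\le e^{x^2/2}$, each factor is at most 1. Summing over groups proves the exponential bound. Jensen's inequality gives the bound on the mean. □

**Proof of Lemma 5**

We may assume that $n\ge5000$. In this proof take $s=\lceil64\log n\rceil$.

*Step 1: almost all summands lie near a structured set.* For a vector $w$, let $G(w)$ be the set of numbers within $t(w)$ of some $\{-1,0,1\}$-combination of its pivot values. By Lemma 1, $G(w)$ contains every coordinate of $w$. Deleting a nonpivot coordinate does not change $G(w)$. Thus, among $n+1$ iid variables, at most $2s$ fall outside the set constructed from the other $n$.

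Put $\xi'=(\xi_{n+1},\dots,\xi_{2n})$, $G=G(\xi')$ and $\tau=t(\xi')$. The preceding observation gives
$$P\{\xi_1\notin G\}\le2s/(n+1).$$
Let $Q=\{i\le n:\xi_i\notin G\}$. Let $\Omega$ be the event that $|Q|\le n/4$ and that $Q$ avoids the first $\ell$ and the last $\ell$ indices of $\{1,\dots,n\}$. Markov's inequality and the union bound give
$$P(\Omega^c)\le(4+2\ell)\,2s/(n+1)\le12s\ell/n.\tag{8}$$

Condition on $\xi'$, $Q$ and $(\xi_i)_{i\in Q}$, and suppose that $\Omega$ holds. The other summands are iid with the law of $\xi_1$ conditioned to lie in $G$. Let $\varphi$ be their characteristic function.

*Step 2: the characteristic functions are uniformly close.* If $\zeta$ has characteristic function $\varphi$, then
$$|\varphi(2\omega)-\varphi(\omega)^2|=\big|E(e^{i\omega\zeta}-\varphi(\omega))^2\big|\le1-|\varphi(\omega)|^2.$$
The conditional characteristic functions of $S_\ell$ and $S_0$ therefore differ by at most
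$$|\varphi(2\omega)^\ell-\varphi(\omega)^{2\ell}|\,|\varphi(\omega)|^{n-2\ell-|Q|}\le\ell(1-|\varphi(\omega)|^2)|\varphi(\omega)|^{n/4}\le\frac{8\ell}n.\tag{9}$$

*Step 3: the sums occupy few scales.* Let $v\in\mathbb R^{2s+1}$ consist of $\sum_{i\in Q}\xi_i$ and the pivot values of $\xi'$. Both $S_0$ and $S_\ell$ are within $n\tau$ of
$$\mathcal A=\{q\cdot v:q\in\mathbb Z^{2s+1},\ \|q\|_\infty\le n\}.$$
Suppose that $\mathcal A$ meets $M$ dyadic intervals $[2^j,2^{j+1})$. Choose an element from every second such interval. This gives $r=\lceil M/2\rceil$ positive numbers, each more than twice its predecessor. Their subset sums are distinct, and each has the form $q\cdot v$ with $\|q\|_\infty\le rn$. Hence
$$2^r\le(2rn+1)^{2s+1},$$
which implies $M\le C\log^2n$.

Let $\mathcal R$ be the set of $z>0$ with $z\ge\tau/2$ and $\operatorname{dist}(z,\mathcal A)\le n\tau$. Each $z\in\mathcal R$ either lies in $[\tau/2,2n\tau]$ or is within a factor of two of a positive element of $\mathcal A$. If $\tau=0$, only the second case occurs. Thus $\mathcal R$ meets at most $C\log^2n$ dyadic intervals.

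*Step 4: smoothing.* Let $\chi$ be the continuous function that vanishes outside $[1/2,2]$, equals 1 at 1, and is linear on $[1/2,1]$ and $[1,2]$. Its Fourier transform is integrable, and $\sum_{j\in\mathbb Z}\chi(2^{-j}z)=1$ for $z>0$.

Let $H(z)$ be the sum of those terms for which $2^j$ is an endpoint of a dyadic interval meeting $\mathcal R$. Then $0\le H\le1$, $H=0$ on $(-\infty,0]$, and $H=1$ on $\mathcal R$. The $L_1$ norm of a Fourier transform is unchanged by dilating the function, so $\|\widehat H\|_1\le C\log^2n$.

By Fourier inversion and (9), the conditional means of $H(S_\ell)$ and $H(S_0)$ differ by at most $C(\ell/n)\log^2n$. On $\Omega$, either sum $S$ satisfies $H(S)=I\{S>0\}$ unless $0<S<\tau/2$. By Lemma 1 and (5), this exception has unconditional probability at most $n^{-2}$ for each sum. Together with (8), this proves the lemma. □

**Proof of Lemma 6**

Put $A=\sum_{\ell<i\le2\ell}\xi_i$ and $A'=\sum_{n-2\ell<i\le n-\ell}\xi_i$. Then
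$$S_\ell=A+A'+R,\qquad S_{2\ell}=2A+R,$$
with $R$ independent of $(A,A')$. A disagreement forces $R$ into a half-open interval of length $2|A-A'|$, determined by $A$ and $A'$. This interval is empty if $A=A'$.

The sum $R$ contains $N=\lfloor n/\ell\rfloor-4$ disjoint block sums $A_1,\dots,A_N$, each distributed as $A$. Introduce independent copies $A_i'$, and let $M$ count the indices with $|A_i-A_i'|\ge|A-A'|$. Condition on $A$, $A'$, the unordered pairs $\{A_i,A_i'\}$ and the rest of $R$.

By Erdős (1945), a sum of $M$ independent fair two-valued variables, each with gap at least $b>0$, lies in any half-open interval of length $b$ with probability at most
$$2^{-M}\binom M{\lfloor M/2\rfloor}\le(M+1)^{-1/2}.$$
The disagreement probability is therefore at most $2E(M+1)^{-1/2}$.

By exchangeability, $M+1$ stochastically dominates a uniform variable on $\{1,\dots,N+1\}$. Since $N+1\ge n/(2\ell)$, the probability is at most $4/\sqrt{N+1}\le6\sqrt{\ell/n}$. □

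## References

Anthony M, Bartlett PL (1999) Neural network learning: theoretical foundations. Cambridge University Press, Cambridge

Arak TV (1981) On the convergence rate in Kolmogorov's uniform limit theorem. I. Theory Probab Appl 26:219–239

Arlot S, Celisse A (2010) A survey of cross-validation procedures for model selection. Stat Surv 4:40–79

Axelrod B, Garg S, Sharan V, Valiant G (2020) Sample amplification: increasing dataset size even when learning is impossible. In: Proceedings of the 37th International Conference on Machine Learning

Conn D, Li G (2019) An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. Scand J Stat 46:735–764

Demirdjian L, Mojirsheibani M (2019) Kernel classification with missing data and the choice of smoothing parameters. Stat Pap 60:1487–1513

Devroye L, Györfi L, Lugosi G (1996) A probabilistic theory of pattern recognition. Springer, New York

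Dooley G, Yang A, Zhu YJ, Chiang D, Cholak P, Pillay A (2026) VC dimension and expressivity of real-valued transformers. arXiv:2609.31999

Erdős P (1945) On a lemma of Littlewood and Offord. Bull Am Math Soc 51:898–902

Giles MB (2008) Multilevel Monte Carlo path simulation. Oper Res 56:607–617

Karpinski M, Macintyre A (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J Comput Syst Sci 54:169–176

Kearns M (1997) A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split. Neural Comput 9:1143–1161

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: localization through offset Rademacher complexity. In: Proceedings of the 28th Conference on Learning Theory

Mojirsheibani M, Montazeri Z (2007) Statistical classification with missing covariates. J R Stat Soc Ser B 69:839–857

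Peres Y (2004) Noise stability of weighted majority. arXiv:math/0412377

Tao T, Vu V (2009) Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. Ann Math 169:595–632

van den Dries L (1998) Tame topology and o-minimal structures. Cambridge University Press, Cambridge
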